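# One Filter, Every Nominal Controller: Limits and Constructions for Liveness in Obstacle Avoidance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control barrier function filter is safe for every nominal controller. We ask whether one filter, active only near the obstacles, can also be *live* for every nominal controller that converges in their absence. We study velocity-controlled robots in $\mathbb R^d$, $d\ge2$, among known static obstacles. Call a filter *blind* if it steers using only a stored mode and the nominal commands at collision-free states of its active region. Suppose that this region is a smoothly embedded ball, that the obstacle has interior, and that a mild continuity condition holds. We prove that every blind filter with finitely many modes ($d\ge3$), or with one mode ($d=2$), traps an open set of states for some smooth convergent nominal controller. In the plane, however, a tangent-guidance rule with 18 modes reaches the goal for every smooth convergent controller whose tangencies with the active disc are quadratic. We then remove the obstruction by evaluating the nominal controller $f$ once, at a displaced state. For **every compact obstacle set with connected complement**, one memoryless modulation $u=M(x)f(\pi(x))$, active in an arbitrarily thin layer, is safe and almost globally convergent for **all** convergent $f$. If $f$ has a convex Lyapunov function, which need not be known, the displaced evaluation can be dropped.

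## 1 Introduction

Safety filters are useful because they are modular. A Control Barrier Function Quadratic Program (CBF-QP) is designed from the robot and the obstacles, and its guarantee survives any replacement of the planner (Ames et al. 2019). **Liveness**, meaning convergence to the goal, has no such guarantee. Filtering a convergent controller can create stable equilibria (Reis et al. 2021).

Xue and Figueroa (2025) address this with the Modulated CBF-QP (MCBF-QP), which imports tangent guidance from the Modulation of Dynamical Systems (Mod-DS). They propose it as a filter for general planners and concave obstacles. Both of their convergence theorems, however, tie the planner to the obstacle. One restricts the planner's angular motion about the obstacle. The other assumes descent of a cost-to-go built from the planner's flow. This leaves a basic question: **can one filter preserve the convergence of every convergent nominal controller?**

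We show that the answer depends on where the filter evaluates that controller. A planner can lead the robot from the point where the filter releases it back to the point where the filter took over. The release point that is protected against this lies on the planner's own trajectory, and that trajectory runs through the obstacle.

Our contributions, for velocity-controlled robots and known static obstacles, are:

1. **An impossibility theorem.** No regular blind filter with finitely many modes, active in a ball around an obstacle with interior, is live for all convergent controllers when $d\ge3$. No memoryless one is when $d=2$ (Theorem 5.1).
2. **A planar exception.** For an active disc, 18 modes give convergence from every state outside the disc, for all smooth convergent controllers with quadratic tangencies (Theorem 5.2).
3. **A universal modulation.** One displaced evaluation gives safety and almost global convergence for all convergent controllers, around any compact obstacle set with connected complement (Theorem 6.2).
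4. **A filter for convex Lyapunov functions.** For the same obstacles, one memoryless filter that reads only the current command is almost globally convergent for every controller with a convex, or merely radially increasing, Lyapunov function (Theorem 6.3).

**Paper Organization.** Section 2 discusses earlier work. Sections 3 and 4 give the model and place existing filters in it. Section 5 treats blind filters, and Section 6 develops displaced modulation. The main proofs are in the appendices.

## 2 Related Work

Mod-DS multiplies the nominal command by a state-dependent matrix (Khansari-Zadeh and Billard 2012). Huber et al. (2019) prove convergence around star-shaped obstacles for straight-line nominal motion. Later methods remove local minima for nonlinear motions or more general shapes (Huber et al. 2023; Fourie et al. 2024). Removing local minima does not exclude cycles, and filtering can produce oscillations even in stable linear systems (Kiss et al. 2026). These studies concern particular filters. Theorem 5.1 concerns all filters with a given kind of information.

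Boundary-following methods reach a goal among concave planar obstacles, but they choose their own motion in free space (Sawant et al. 2023). Our planar rule uses the turning-angle test of the Pledge algorithm (Abelson and diSessa 1981), with the nominal command as the compass. The new difficulty is circulation around the goal. Classical memory lower bounds concern unknown mazes (Budach 1978), whereas our bound holds for a single known ball.

Changes of coordinates underlie navigation functions (Rimon and Koditschek 1992) and some barrier methods (Notomista and Saveriano 2022). Loizou (2017) collapses obstacles to points, and Vasilopoulos and Koditschek (2018) lift planar coordinate changes to unicycles. Blowing up a point is also the basic device of cloaking (Greenleaf et al. 2003; Pendry et al. 2006). Section 6 borrows these ideas. Its new ingredient is a reduction of obstacles of **arbitrary topology** to a set of codimension two, carried out inside any prescribed neighborhood.

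We know of no earlier result that gives either an impossibility theorem for this class of filters or one filter that is live for all convergent controllers around obstacles of arbitrary topology.

## 3 Problem Statement

### 3.1 Robot Dynamics

Except in Section 6.4, the robot is
$$\dot x=u,\qquad x\in\mathbb R^d,\quad d\ge2 .$$
The goal is the origin. The obstacle set $O$ is nonempty and compact, and the free space $\mathcal C=\mathbb R^d\setminus O$ contains the goal.

### 3.2 Safety & Liveness

**Definition 3.1 (Convergent Nominal Controller).** A locally Lipschitz field $f$ on $\mathbb R^d$ is *convergent* if some proper, positive definite $C^1$ function $V$ satisfies $\nabla V\cdot f<0$ away from the origin.

**Definition 3.2 (Safety, Liveness and Trapping).** A closed loop is *safe* if no trajectory from $\mathcal C$ meets $O$. It is *live* if the trajectory from almost every point of $\mathcal C$ converges to the goal. It *traps* a set if no trajectory from that set converges to the goal, whatever the filter's initial mode.

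A locally Lipschitz closed loop cannot make the goal asymptotically stable on all of $\mathcal C$, since $\mathcal C$ is not contractible. The exceptional set is therefore needed.

### 3.3 Information Available to a Filter

An *active region* is a compact smooth domain $A$ with $O\subset\operatorname{int}A$ and $0\notin A$. Outside $A$, the input is $u=f(x)$. A point of $\partial A$ is an *entry point* if $f$ points strictly into $A$ there, and an *exit point* if $f$ points strictly out.

**Definition 3.3 (Blind Filter).** A *blind filter with $m$ modes* holds a mode $j\in\{1,\dots,m\}$ whenever the robot arrives at an entry point $q$. It then steers within $A\setminus O$ until the robot leaves $A$ at a *release point* $\rho_j(q)$. We write $\rho_j(q)=\infty$ if the robot never leaves. This outcome may depend only on $j$, $q$ and the restriction of $f$ to $A\setminus O$. The mode may be updated in any way.

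The filter is *regular* if, for each $f$ and $j$, the map $\rho_j$ into $\partial A\sqcup\{\infty\}$ is continuous at a dense set of entry points.

### 3.4 Scope & Assumptions

**Filter:** It may know the obstacles and the goal, and may use unlimited working memory during an intervention. Only the mode is carried from one intervention to the next. A blind filter cannot simulate $f$ inside $O$ or outside $A$.

**Controller:** It is defined on all of $\mathbb R^d$, as is usual when it is designed without regard to obstacles. Its Lyapunov function is never given to the filter. If a speed limit is imposed, Definition 3.3 need only hold for controllers that obey it.

## 4 Preliminaries

### 4.1 Control Barrier Functions

The CBF-QP returns the input nearest to $f(x)$ that satisfies $\nabla h\cdot u\ge-\alpha(h)$. The MCBF-QP adds a tangent-guidance constraint when $f(x)$ violates this inequality. If $h$ is the distance to $O$ and $|f|\le\bar v$, both are idle where $\alpha(h)\ge\bar v$. Both have the form $u=k(x,f(x))$. When they are idle near the goal and their trajectories are well defined, they are blind filters with one mode.

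Every locally Lipschitz closed loop is regular. Indeed, the time of first departure from $A$ is upper semicontinuous, so it is continuous on a residual set. The set where it is infinite is closed, so the boundary of that set is nowhere dense. At every continuity point off this boundary, $\rho$ is continuous.

### 4.2 Mod-DS Approach

Mod-DS uses $u=M(x)f(x)$, and is blind when $M=I$ outside $A$. For a star-shaped obstacle with reference point $x_r$, the *reference modulation* is
$$M=E\operatorname{diag}(\lambda,\lambda_e,\dots,\lambda_e)E^{-1},\qquad E=[\,r\ \ H\,].\tag{1}$$
Here $r$ is the direction of $x-x_r$, the columns of $H$ span the tangent hyperplane, and $\lambda$ vanishes on the obstacle boundary.

## 5 Theoretical Limits of Blind Filters

### 5.1 Finite Memory Does Not Give Liveness

**Theorem 5.1 (No Universal Blind Filter).** Let $O$ have nonempty interior, and let the active region be a smoothly embedded closed ball. Consider a regular blind filter with $m$ modes, where $d\ge3$, or $d=2$ and $m=1$. Then the closed loop traps a nonempty open set for some smooth convergent $f$, which can be chosen to obey any given speed limit. If $m=1$, then even without regularity some trajectory fails to converge for such an $f$.

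**Proof:** See Appendix A. ∎

**Interpretation of Assumptions:** The ball is not a restriction on the obstacle's shape. Suppose the goal lies in the unbounded component of the complement of a compact active region. A diffeomorphism supported in that component moves the goal far away, so some smoothly embedded ball contains the region and misses the goal. A memoryless filter is also a filter for this larger region.

The theorem does not contradict the conditional guarantees of Xue and Figueroa (2025). It shows that no fixed choice of guidance and gains can make such guarantees hold for all convergent controllers.

Finiteness of the memory is essential. Let $p$ minimize $V$ on $A$. Since $V$ has no critical point in $A$, the point $p$ is an exit point. Orbits from all nearby points of $\partial A$ enter $\{V<V(p)\}$ and never return. A filter with an unbounded counter can therefore succeed by trying the terms of a dense sequence in $\partial A$ in turn.

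### 5.2 Tangent Guidance with 18 Modes in the Plane

Let $d=2$ and let $A$ be a smoothly embedded disc, of any shape. Fix a path from the goal to infinity that avoids $A$. An *excursion* is the nominal motion from a release to the next entry. Its net number $w$ of counterclockwise crossings of the path lies in $\{-1,0,1\}$ (Lemma B.1), so it can be counted modulo 3.

The filter stores $w$, a sense $\varepsilon=\pm1$ and a phase $k\in\{1,2,3\}$, which gives 18 modes. At each entry it does the following.

1. If $w\ne0$, increase $k$ by one when $w=\varepsilon$ and $k<3$, and otherwise set $k=1$. Then set $\varepsilon=w$. If $w=0$, keep $k$ and $\varepsilon$.
2. Follow $\partial A$ in the sense $-\varepsilon$ if $k=1$, and in the sense $\varepsilon$ otherwise. Here $+1$ is counterclockwise.
3. Track the continuous angle from $f(x)$ to the direction of motion, starting in $(-\pi,\pi)$. If $w\ne0$ and $k=3$, release when it first equals $2\pi\varepsilon$. Otherwise, release when it first equals $0$.
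4. Discard the angle and reset $w$ to zero.

**Theorem 5.2 (Planar Liveness).** Let $f$ be smooth and convergent, and suppose all its tangencies with $\partial A$ are quadratic. Then every trajectory starting outside $A$, in any mode, stays out of $\operatorname{int}A$ and converges to the goal after finitely many interventions.

**Proof:** See Appendix B. ∎

The tangency condition is generic. The rule reads $f$ only at the current state. Several obstacles can be treated by joining their neighborhoods into one disc with thin corridors.

## 6 Displaced Modulation

We now allow one evaluation of the nominal controller at a *virtual state* $\pi(x)$, which may lie inside the obstacle:
$$u=M(x)\,f(\pi(x)).\tag{2}$$

### 6.1 Star-shaped Obstacles

Let $O=\{\Gamma\le1\}$, where $\Gamma$ is smooth, positive and homogeneous of degree one about $x_r$. Choose a smooth $\psi$ with $\psi(1)=0$, $\psi'>0$ and $\psi(s)=s$ for $s\ge1+\eta$. The map
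$$\pi(x)=x_r+\frac{\psi(\Gamma)}{\Gamma}(x-x_r)$$
is a diffeomorphism from $\mathcal C$ onto $\mathbb R^d\setminus\{x_r\}$, as in the point-world construction. Its derivative has eigenvalue $\psi'$ along $r$ and eigenvalue $\psi/\Gamma$ on the tangent hyperplane.

Hence $M=(\psi/\Gamma)(D\pi)^{-1}$ is exactly the reference modulation (1), with $\lambda=\psi/(\Gamma\psi')$ and $\lambda_e=1$. Under (2), the virtual state $y=\pi(x)$ satisfies $\dot y=(\psi/\Gamma)f(y)$. If the goal lies outside the layer, then for every convergent $f$ only the orbit leading to $x_r$ fails.

### 6.2 Obstacles of Arbitrary Topology

A general obstacle cannot be collapsed to a point. However, almost every trajectory misses a set of codimension two, and such a set is always available.

**Lemma 6.1 (Reduction to Codimension Two).** Let $\mathcal C$ be connected, and let $U$ be a bounded open neighborhood of $O$. There are compact sets $S\subset P\subset U$, an open set $\mathcal C'\subset\mathcal C$, and a diffeomorphism $\Psi:\mathbb R^d\setminus S\to\mathcal C'$ such that:

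- $S$ is a finite union of submanifolds of dimension at most $d-2$;
- $\mathcal C\setminus\mathcal C'$ has measure zero;
- $\Psi$ is the identity outside $P$.

**Proof:** See Appendix C.1. ∎

**Theorem 6.2 (Universal Modulation).** Let $O$ be compact with connected complement. Let $U$ be any bounded open neighborhood of $O$ with $0\notin\overline U$. There are maps $M$ and $\pi$, depending only on $O$ and $U$, with $\|M\|\le1$ everywhere and with $M=I$, $\pi(x)=x$ outside $U$, such that for every locally Lipschitz $f$:

1. The field (2) is locally Lipschitz on $\mathbb R^d$ and vanishes on $O$. In particular, it is safe.
2. For almost every initial state $x_0\in\mathcal C$, the virtual state traces the whole forward orbit of $f$ from $\pi(x_0)$.
3. If $f$ is convergent, the closed loop is live.

**Proof:** See Appendix C.2. ∎

No smoothness of $O$ is required. The bound on $M$ preserves speed limits. By item 1, the distance $h$ to $O$ satisfies a barrier inequality $\dot h\ge-ch$ on $U$, with $c$ depending on $f$. The null set $\mathcal C\setminus\mathcal C'$ consists of equilibria, but almost no trajectory converges to it.

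### 6.3 Nominal Controllers with Convex Lyapunov Functions

**Theorem 6.3 (Liveness from the Current Command).** For $O$ and $U$ as in Theorem 6.2, there are a smooth $\chi:\mathbb R^d\to[0,1]$, equal to 1 outside $U$, and a locally Lipschitz field $g$ with the following property. The filter
$$u=\chi(x)f(x)+(1-\chi(x))\,g(x)\tag{3}$$
is safe for every locally Lipschitz $f$. It is live for every convergent $f$ whose Lyapunov function can be chosen with $\nabla V(x)\cdot x>0$ for $x\ne0$.

**Proof:** Choose an open $U'$ with $O\subset U'$ and $\overline{U'}\subset U$, and take $M,\pi$ for $U'$. By construction, $\pi(U')\subset U'$. Let $\chi=0$ on $U'$ and $g(x)=-M(x)\pi(x)$. Put
$$F(y)=\chi(y)f(y)-(1-\chi(y))\,y .$$
Both inside and outside $U'$, the field (3) equals $M(x)F(\pi(x))$. Under the stated condition, $\nabla V\cdot F<0$ away from the origin. Apply Theorem 6.2 to $F$. ∎

A convex $V$ satisfies $\nabla V\cdot x\ge V>0$. Thus a single filter serves all stable linear controllers, all gradient flows of smooth strictly convex costs minimized at the goal, and all learned policies with a quadratic certificate, such as those of Figueroa and Billard (2018).

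### 6.4 Control-Affine Robots and Moving Obstacles

**Corollary 6.4 (Lifted Modulation).** Let $O$ and $U$ be as in Theorem 6.2.

(a) Consider a unicycle whose position must avoid $O\subset\mathbb R^2$. There is one input modulation of the form (2), with $\|M\|\le1$, that is safe for every locally Lipschitz nominal feedback. Almost every trajectory starting outside $U$ traces the nominal path wherever that path is outside $U$.

(b) Consider $x^{(r)}=u$, $r\ge1$, with obstacles $\Theta_t(O)$, where $\Theta_t$ is a known smooth family of diffeomorphisms and $\Theta_0=\mathrm{id}$. There is one filter, using one nominal evaluation, with the following property for every locally Lipschitz, forward complete nominal feedback. Almost every trajectory starting outside $U$ exists for all $t\ge0$, is collision-free, and equals the nominal trajectory whenever the latter is outside $\Theta_t(U)$. No uniform input bound is claimed in this case.

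**Proof:** See Appendix C.3. ∎

## 7 Discussion and Future Directions

Liveness can be made as modular as safety, but not by improving the tangent guidance of a memoryless blind filter. Something must be added: an evaluation of the planner inside the obstacle, a known descent direction, or memory. In the setting of Section 5, finitely many modes suffice only in the plane.

The general modulation is an existence result. It requires the obstacle geometry, and motion can be slow near the exceptional set. We give no bounds on travel time or noise tolerance. Two further questions remain open here: whether the planar rule extends to several separate active discs, and what replaces Theorem 6.2 for systems with drift and bounded inputs.

## Appendix A: Supplementary Proofs of the Impossibility Theorem

Write $x=e^{-z}y$ with $y\in\Sigma=S^{d-1}$. In these coordinates, the field $-x$ is $\partial_z$. Fix a closed spherical cap $D\ne\Sigma$ and a number $R>0$.

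### A.1 Supporting Lemma

**Lemma A.1 (Returning Finitely Many Rays).** Let $y_0\in\operatorname{int}D$. Let $K\subset D\setminus\{y_0\}$ be finite, with at most one point if $d=2$. There is a neighborhood $K'$ of $K$ such that, for every neighborhood $B$ of $y_0$, some smooth field $X$ on $\Sigma\times\mathbb R$ satisfies:

1. $X=\partial_z$ near $D\times[-R,R]$ and outside a compact set.
2. $XW>0$ for a smooth function $W=z+\kappa(y)$.
3. Every orbit from $K'\times\{R\}$ reaches $B\times\{-R\}$ without meeting $D\times(-R,R)$.

If $K=\{y_1\}$, the orbit from $(y_1,R)$ can be made to reach $(y_0,-R)$.

**Proof:** Choose an embedded arc $a:[0,3]\to\Sigma\setminus K$ with $a(3)=y_0$ and $a([0,2])\cap D=\emptyset$. For $d\ge3$, this is possible because $\Sigma\setminus K$ is connected. For $d=2$, approach $y_0$ from the side away from $K$.

The complement of $a([1,3])$ is connected. It therefore contains a smooth closed $(d-1)$-disc $G$ whose interior contains $K$ and $a(0)$. Let $K'\subset\operatorname{int}G$ be a compact neighborhood of $K$.

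Choose a smooth curve $c(t)=(a(\theta(t)),z(t))$, $0\le t\le3$, as follows.

- The function $\theta$ is nondecreasing. It equals $0$ near $0$, equals $t$ on $[1,2]$, and equals $3$ near $3$.
- We have $z(0)=R+2$ and $z(3)=-R-1$. Moreover, $z'=1$ near both ends, and $z'>0$ outside a compact set $J\subset(1,2)$.

Then $z\ge R+2$ on $[0,1]$ and $z\le-R-1$ on $[2,3]$. So $c$ misses $D\times[-R,R]$, and it meets $G\times(-\infty,R+2]$ only at $c(0)$.

Choose $\kappa$ to vanish on $G$, to be nondecreasing along $a$, and to satisfy $(\kappa\circ a)'>|z'|$ on $J$. Then $(W\circ c)'>0$, so $c$ is embedded.

Extend $c'$ to a field $T$ near $c$ with $TW>0$ and with $T=\partial_z$ near the endpoints. Patch $T$ to $\partial_z$ with a cutoff that equals 1 along $c$ and has sufficiently small support. The resulting field satisfies items 1 and 2 and has $c$ as an orbit segment. It equals $\partial_z$ on $G\times(-\infty,R+2]$ and on $\{y_0\}\times[-R-1,-R]$.

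By continuous dependence, $a(0)$ has a neighborhood $N\subset G$ such that orbits from $N\times\{R+2\}$ reach $B\times\{-R\}$. On the way they avoid both $D\times(-R,R)$ and $G\times(R+1,R+2)$.

Finally, take an isotopy, compactly supported in $\operatorname{int}G$, that carries $K'$ into $N$. If $K=\{y_1\}$, let it carry $y_1$ to $a(0)$. Run it during a compact subinterval of $(R+1,R+2)$, with $z$ as time, and add its generator to $\partial_z$. Since $\kappa=0$ on $G$, item 2 is preserved. Item 3 now holds. ∎

### A.2 Proof of Theorem 5.1

By the disc theorem (Palais 1960), a compactly supported diffeomorphism of $\mathbb R^d\setminus\{0\}$ carries $A$ to a round ball. Convergence, blindness, regularity and trapping are invariant under this change of coordinates. Assume therefore that $A$ is round. Let $D$ be the cap of rays that meet $A$, and choose $R$ with $A\subset\{|z|<R\}$.

**Choice of an entry point.** Consider the filter's response to $\partial_z$. Entry points are parametrized by their rays in $\operatorname{int}D$. The continuity points of each $\rho_j$ form a dense $G_\delta$ set. Hence some entry point is a continuity point for all modes and has a ray $y_0$ that meets $\operatorname{int}O$. Let $K_0$ be the set of rays of its release points. It has at most $m$ elements.

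**A change that the filter cannot observe.** Choose a box $\Delta\times[z_1,z_2]\subset\operatorname{int}O$ with $y_0\in\operatorname{int}\Delta$. Choose a smooth isotopy $H_z$ of $\Sigma$, supported in $\operatorname{int}\Delta$, such that
$$H_z=\mathrm{id}\ \ (z\le z_1),\qquad H_z=H\ \ (z\ge z_2),\qquad H(y_0)\notin K_0 .$$
Put $\Theta(y,z)=(H_z(y),z)$. This map preserves $D\times[-R,R]$, and $\Theta_*\partial_z=\partial_z$ outside the box.

Apply Lemma A.1 to $K=H^{-1}(K_0)$ to obtain $K'$. By continuity, $y_0$ has an open neighborhood $B\subset\operatorname{int}D$ with the following property. In every mode, an entry on a ray in $B$ is either held forever or released on a ray in $H(K')$. Take $X$ for this $B$, and set $f=\Theta_*X$.

**Convergence of the nominal controller.** The field $f$ equals $-x$ near the origin and near infinity, so it is smooth on $\mathbb R^d$. The function $V=\exp(-2W\circ\Theta^{-1})$ strictly decreases along $f$. It is positive, and it is homogeneous of degree two near the origin and near infinity. With $V(0)=0$, it is proper and $C^1$. Thus $f$ is convergent.

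**The trap.** On $A\setminus O$ we have $f=\partial_z$, so the maps $\rho_j$ are unchanged. A robot entering on a ray in $B$ is held forever or released on a ray in $H(K')$. In the second case it moves radially to $z=R$. It then follows the image under $\Theta$ of an orbit from item 3, arrives at $B\times\{-R\}$, and enters $A$ on a ray in $B$ again.

This holds for every sequence of modes. So the open set $B\times(-R,-R+\eta)$ is trapped for small $\eta>0$.

If $m=1$ and regularity is not assumed, take any ray $y_0$ through $\operatorname{int}O$. The last assertion of Lemma A.1 then gives a trajectory that is held forever or returns repeatedly to the same entry point.

For a speed limit, run the argument with $\eta\,\partial_z$ in place of $\partial_z$, with $\eta$ so small that the limit holds strictly on $A$ in the original coordinates. Then multiply the resulting field by a suitable positive smooth function that equals 1 on $A\setminus O$. ∎

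## Appendix B: Supplementary Proofs of Planar Liveness

### B.1 Levels and Excursions

Parametrize $\partial A$ clockwise by $s\in\mathbb R$, with period 1. Let $\varphi(s)$ be a continuous angle from $f$ to the tangent. Since $f$ has no zero in $A$, we have $\varphi(s+1)=\varphi(s)-2\pi$.

Away from tangencies, define the *level* $\ell(s)=\lfloor\varphi(s)/\pi\rfloor$. Entry points have even level, exit points have odd level, and
$$\ell(s+1)=\ell(s)-2 .$$

Quadratic tangency means that $\varphi'\ne0$ wherever $\varphi\in\pi\mathbb Z$, so there are finitely many tangencies. Call a tangency a *fold* if $\varphi'<0$. At a fold the nominal orbit stays locally outside $\operatorname{int}A$, and at the other tangencies it lies locally in $A$. The filter releases only at folds.

Call a fold *good* if its forward orbit never enters $\operatorname{int}A$. **A good fold exists.** Indeed, the exit points whose orbits never meet $A$ again form an open set. It is nonempty, because it contains a minimizer of $V$ on $A$. Take an endpoint of one of its components. The orbit of this endpoint does not enter $\operatorname{int}A$, since entering is an open condition. The endpoint is therefore a good fold, or its orbit later touches $A$ at one.

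We make two adjustments for the analysis only.

First, push the boundary slightly inward near the folds. Choose the amounts in order of increasing $V$, each much smaller than the previous ones. An orbit from a fold then misses every later fold that it formerly touched.

Second, move each fold slightly into its adjacent arc of exit points, and keep calling it a fold. It now has an odd level.

For small adjustments, the good folds, the entry arcs on which excursions land, and the values $w$ are unchanged. So the run of the filter is unchanged. The excursions and the orbits of good folds are now pairwise disjoint and transverse to $\partial A$. Call folds and their landing points *marked*. We take the second adjustment so small that it passes no other marked point.

Each excursion cuts a bounded region out of the exterior of $A$. This region borders an interval $[a,b]$ of $\partial A$, where $a<b<a+1$. Call the excursion *long* if the region contains the goal, and *short* otherwise.

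**Lemma B.1 (Index Identity).** A short excursion has $\ell(b)=\ell(a)+1$ and $w=0$. A long excursion has $\ell(b)=\ell(a)-1$. It has $w=+1$ if it runs from $b$ to $a$, and $w=-1$ otherwise.

**Proof:** Traverse the boundary of the region counterclockwise: first from $a$ to $b$ along $\partial A$, then back along the excursion. Let $\iota=1$ if the region contains the goal, and $\iota=0$ otherwise. The goal is the only zero of $f$ and has index one. So the angle from $f$ to the direction of travel changes in total by $2\pi(1-\iota)$.

At $b$ the curve turns left by less than $\pi$, which brings this angle to $\pi(\ell(b)+1)$. The angle is constant along the excursion. At $a$ the curve again turns left by less than $\pi$. Hence
$$\ell(b)+1=\ell(a)+2(1-\iota).$$
The values of $w$ follow because the closed curve has winding number $\iota$ about the goal. ∎

Fix a good fold $s_0$ and put $g_0=\ell(s_0)$. Disjointness of orbits gives three facts.

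- Any two excursion intervals are nested or disjoint.
- Modulo 1, every long interval contains $s_0$, and no short interval does.
- No short interval contains an endpoint of a long one.

Lift the long intervals so that $a<s_0<b$. They are then nested. Define the *grade* of a long excursion as the level of its release point in this lift.

Call a point *exposed* if it is not interior to a short interval. Good folds and endpoints of long intervals are exposed.

### B.2 Supporting Lemma

A *forward scan* with odd target $\mu$ starts at a point of level greater than $\mu$. It follows increasing $s$ to the first fold of level $\mu$ and releases there. After a short excursion it repeats, with the target one below the landing level. It *ends* at a fold that is good or begins a long excursion. Backward scans are defined by reversing the directions and inequalities.

**Lemma B.2 (Scans Do Not Skip Exposed Points).** Every forward scan ends. If it starts at an exposed point $p$, then it ends at an exposed fold $e>p$ of level $\mu$, and every exposed marked point in $(p,e)$ has level greater than $\mu$. The mirror statement holds for backward scans.

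**Proof:** Suppose $p$ is exposed. Assume inductively that the scan has reached a fold $e$ of level $\mu$ using only excursions that move forward. Then $(p,e)$ is covered by the intervals of those excursions and by followed boundary pieces. Those pieces have level at least $\mu$.

Suppose a short excursion from $e$ moves backward. By Lemma B.1 it lands at a point $a$ of level $\mu-1$. We cannot have $a<p$, because $p$ is exposed. The point $a$ cannot lie on a followed piece, because of its level. It cannot lie inside an earlier excursion interval, because intervals do not cross. This is a contradiction.

So every short excursion moves forward and lands at level $\mu+1$, and the target stays $\mu$. The scan cannot pass an exposed marked point of level at most $\mu$, unless it releases there and the excursion is short. Such a point is the left endpoint of a short interval, whereas our applications concern good folds and endpoints of long intervals. We therefore use "exposed marked point" in this lemma, and below, for those two kinds of points only. Translates of $s_0$ are of this kind and have levels tending to $-\infty$. Hence the scan ends, with the stated properties.

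Now suppose $p$ is interior to a maximal short interval. Within that interval, each excursion either moves forward with the same target or moves backward and lowers the target by two. There are finitely many folds there. So the scan eventually lands on an endpoint of the interval or walks through one. That endpoint is exposed and has level above the target, and the first case applies. ∎

### B.3 Proof of Theorem 5.2

The filter moves only along $\partial A$, so it never enters $\operatorname{int}A$. It suffices to show that it releases at a good fold. Suppose it never does.

By Lemma B.2, there are then infinitely many long excursions. After at most three of them, the phase is set to 1. Call the motion from one such setting to the next a *round*.

Reflection exchanges the two senses and negates the levels. We may therefore consider a round that follows an excursion with $w=+1$, interval $[a,b]$ and grade $g$. The robot is at $a$, with $\ell(a)=g+1$ and $\ell(b)=g$.

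**Phase 1.** The filter scans forward with target $g$. It cannot pass $b$, so it ends at some $e\in(a,b]$.

If $e<s_0$, the next excursion has $w=-1$, grade $g$ and a strictly smaller interval. The round ends.

If $e>s_0$, the scan has passed $s_0$, so $g_0\ge g+2$. The next excursion has $w=+1$ and grade $g$. Rename its interval $[a,b]$.

**Phase 2.** The filter scans backward from $a$ with target $g+2$. Since $\ell(b-1)=g+2$, the scan ends at some $e\in[b-1,a)$.

If $e$ is the left endpoint of a long interval, the next excursion has $w=-1$ and grade $g+2$. The round ends.

Otherwise $e=b'-1$ for a long interval $[a',b']\supset[a,b]$. The next excursion has $w=+1$ and grade $g$, and it lands at $a'$. By Lemma B.2, every endpoint of a long excursion in $(b'-1,a')$ has level below $g+2$.

**Phase 3.** The filter scans backward from $a'$ with target $g+4$. By the preceding sentence, it cannot end in $[b'-1,a')$. It cannot pass $s_0-1$, whose level is $g_0+2\ge g+4$. So it ends in $(s_0-1,b'-1)$.

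Since the long intervals are nested, every long endpoint in this range has the form $b''-1$ for a right endpoint $b''$. The next excursion thus has grade $\ell(b'')=g+2$, and the round ends.

Every round therefore either reduces $|g-g_0|$, or keeps the grade and strictly shrinks the long interval. There are finitely many long intervals, so only finitely many rounds are possible. This contradiction proves the theorem. ∎

## Appendix C: Supplementary Proofs of the Modulation Guarantees

### C.1 Proof of Lemma 6.1

**Step 1: An enclosing domain.** Choose a compact smooth domain $P\subset U$ with $O\subset\operatorname{int}P$.

For any open $Q\supset O$, the Mayer–Vietoris sequence of $\mathbb R^d=Q\cup\mathcal C$ shows that
$$H_0(Q\setminus O)\to H_0(Q)\oplus H_0(\mathcal C)$$
is injective. Since $\mathcal C$ is connected, removing $O$ disconnects no component of $Q$.

If $d=2$ and a component of $P$ has two boundary circles, join them by an arc in $P\setminus O$ and delete a thin strip around it. Repeating this, we may assume in the plane that all components of $P$ are discs.

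**Step 2: The set $S$.** Choose a Morse function $\mu$ on $P$ that is zero and regular on $\partial P$ and positive inside. We may require that it has no critical point of index zero, and that critical points of index $k$ lie at level $k$ (Milnor 1965, Theorems 4.8 and 8.1). In the plane, take a single critical point, a maximum, in each disc.

Let $S$ be the set of points whose descending gradient trajectories never reach $\{\mu\le3/2\}$. It is compact. It is the union of the ascending manifolds of the critical points of index $k\ge2$, and these have dimension $d-k\le d-2$.

Put
$$L=(\mathbb R^d\setminus P)\cup\{\mu\le3/2\}.$$
The ascending gradient flow identifies $\mathbb R^d\setminus S$ with $L\cup(\partial L\times[0,\infty))$.

**Step 3: Embedding $L$ in the free space.** For small $\eta>0$, the domain $L_0=(\mathbb R^d\setminus P)\cup\{\mu\le\eta\}$ misses $O$. Up to a diffeomorphism that is the identity outside $P$, the domain $L$ is $L_0$ with finitely many 1-handles attached. There are none when $d=2$.

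For $d\ge3$, the two feet of each handle border the same component of $\{\mu>\eta\}$. By Step 1 they can be joined there by an arc that avoids $O$. By general position these arcs can be chosen embedded and pairwise disjoint.

Attach thin 1-handles along the arcs. Both the old and the new handles lie in the oriented space $\mathbb R^d$, so their framings at the feet can be matched. This gives a diffeomorphism, equal to the identity outside $P$, from $L$ onto a closed smooth domain $N\subset\mathcal C$ with compact boundary.

**Step 4: Filling the remaining volume.** Give the connected manifold $\mathcal C$ a complete Riemannian metric. For $p\in\partial N$, let $c(p)\in(0,\infty]$ be the time until which the outward normal geodesic minimizes the distance to $N$.

We use the standard properties of the cut locus of a compact submanifold (see Itoh and Tanaka 2001). The function $c$ is continuous, and the cut locus is closed and has measure zero. The normal exponential map is a diffeomorphism from $\{(p,t):0\le t<c(p)\}$ onto the complement of the cut locus in $\mathcal C\setminus\operatorname{int}N$.

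Rescale $\partial_t$ by a positive smooth function so that it is forward complete on this region. Its flow identifies the region with $\partial N\times[0,\infty)$. Thus $N$ together with this collar is an open set $\mathcal C'$ of full measure in $\mathcal C$. By uniqueness of collars, $L\to N$ extends to the required diffeomorphism $\Psi$. ∎

### C.2 Proof of Theorem 6.2

Put $\pi=\Psi^{-1}$ on $\mathcal C'$ and $\pi(x)=x$ elsewhere. Then $\pi(U)\subset U$.

Choose a smooth $\chi_0:\mathbb R^d\to[0,1]$ that vanishes near $P$ and equals 1 near $\mathbb R^d\setminus U$. Complete it to a locally finite partition of unity $\chi_0,\chi_1,\dots$ on $\mathcal C'$, where $\chi_k$ has compact support in $\mathcal C'\cap U$ for $k\ge1$. Define
$$M_k=\eta_k\chi_k\,(D\Psi\circ\pi),$$
extended by zero. Choose $\eta_k>0$ so small that
$$\|M_k\|\le\chi_k,\qquad \|M_k\|+\|DM_k\|+\|M_k\|\,\|D\pi\|\le2^{-k}.$$
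Set $M=\chi_0I+\sum_{k\ge1}M_k$. Then $\|M\|\le1$. On $\mathcal C'$ we have $M=\sigma\,(D\Psi\circ\pi)$, where $\sigma=\chi_0+\sum_{k\ge1}\eta_k\chi_k$ is smooth and positive.

**Safety.** The field $f$ is bounded and Lipschitz on $\overline U$. So the fields $M_k\,(f\circ\pi)$ have summable bounds and summable Lipschitz constants. Hence (2) is locally Lipschitz on $\mathbb R^d$. It vanishes outside $\mathcal C'$, and in particular on $O$. Uniqueness of solutions gives safety and the invariance of $\mathcal C'$.

**Virtual motion.** On $\mathcal C'$, the state $y=\pi(x)$ satisfies
$$\dot y=\sigma(\Psi(y))\,f(y).$$
The initial points whose nominal orbits meet $S$ lie in a countable union of Lipschitz images of subsets of $\mathbb R^{d-1}$. They form a null set, and so does their image under $\Psi$.

For any other initial point, $\sigma\circ\Psi$ is bounded below on each compact segment of the nominal orbit. Each such segment is therefore traversed in finite time. This proves item 2.

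**Liveness.** If $f$ is convergent, then $y(t)\to0$ for these initial points. Since $\Psi$ is the identity near the origin, $x(t)\to0$. ∎

### C.3 Proof of Corollary 6.4

(a) With $e_\theta=(\cos\theta,\sin\theta)$, define
$$\widehat\Psi(p,\theta)=\big(\Psi(p),\ \arg(D\Psi(p)e_\theta)\big).$$
This is a diffeomorphism from $(\mathbb R^2\setminus S)\times S^1$ onto $\mathcal C'\times S^1$. It takes curves whose velocity is parallel to their heading to curves with the same property. It therefore transforms the inputs $(v,\omega)$ by a smooth matrix.

Use this matrix in place of $D\Psi$ in Appendix C.2. The argument is unchanged, because the unicycle has no drift and $S\times S^1$ has codimension two.

(b) Put $\Psi_t=\Theta_t\circ\Psi\circ\Theta_t^{-1}$ and $x=\Psi_t(y)$. For $y\notin\Theta_t(S)$, differentiating $r-1$ times gives a diffeomorphism between $(y,\dots,y^{(r-1)})$ and $(x,\dots,x^{(r-1)})$. One more derivative gives
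$$x^{(r)}=D\Psi_t(y)\,y^{(r)}+b(t,y,\dots,y^{(r-1)}),$$
where $b$ is smooth and does not depend on the nominal feedback.

Define $u$ by substituting the nominal command at the virtual state for $y^{(r)}$. The virtual state then follows the nominal dynamics exactly.

The condition $y\in\Theta_t(S)$ has codimension at least two in time–state space. Flowing this set back to time zero gives a null set of initial states. Every other trajectory stays in the domain of $\Psi_t$, so $x(t)$ is defined and collision-free for all $t\ge0$. Finally, $\Psi_t$ is the identity near the complement of $\Theta_t(U)$, which gives the agreement with the nominal trajectory. ∎
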